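\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\len}{Length}
\newcommand{\distS}{\operatorname{dist}^{\mathcal S}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\mathrm{Id}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Global Registration of Closed Polygons:\\ A Quasi-polynomial Method and a Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Square root velocity distances between open curves can be computed globally by dynamic programming. For closed curves, the geodesic distance requires all intermediate curves to be closed as well, and the available methods are local. In this paper, we determine how the cost of a global solution depends on the accuracy. For closed polygons with at most $N$ edges in a fixed dimension, we construct a scheme that computes the distance and a registration, both optimal up to $\varepsilon$, in $N^2\,2^{O(\log^3(1/\varepsilon))}$ operations. Under the Exponential Time Hypothesis, the order $\log^3(1/\varepsilon)$ of the exponent cannot be improved, already in the plane. The scheme rests on a regularity theorem: minimising geodesics between closed polygons exist and are analytic at interior times, with bounds that do not depend on the polygons.
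\end{abstract}

\section{Introduction}

Many of the shapes that are compared in imaging and statistics are outlines of objects, and thus closed curves. A standard tool for this comparison is the \emph{Square Root Velocity} (SRV) framework \cite{mio,skjj}. It represents a curve by a point on the unit sphere of $L^2$, and it measures the distance between two shapes by the length of a shortest path between their reparametrisations.

For open curves, shortest paths are arcs of great circles, and only the reparametrisations have to be found. This \emph{registration} problem is non-convex, but its objective is a single integral along the curves. It can therefore be solved globally by dynamic programming \cite{mio}, and even exactly for polygons \cite{lrk}. Building on \cite{ceh}, W{\o}ien and Grasmair \cite{wg} solve the associated Hamilton--Jacobi--Bellman equation and obtain a globally convergent method for open curves with complexity $O(N^2)$ for $N$ grid points per curve. They also find 27 local solutions in a single example, some with very different geodesics, which shows why global methods are needed.

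For closed curves, the path has to consist of closed curves. One then has to solve a problem of the form
\begin{equation}\label{eq:intro}
 \inf_{p}\int_0^1\|\dot p(\tau)\|_{L^2}\,d\tau
 \quad\text{subject to}\quad
 \int_0^1 p(\tau,t)\,|p(\tau,t)|\,dt=0\ \text{ for all }\tau,
\end{equation}
where $p$ runs on the unit sphere from a reparametrisation of the first curve to one of the second. The constraints, one for every time $\tau$, couple all parts of the curves.

There are two common approaches to \eqref{eq:intro}; see \cite{survey}. The first drops the constraints and solves the open problem for many starting points. This gives a different metric, for which optimal registrations are known to exist for piecewise $C^1$ curves \cite{bauer,bruveris}. The second alternates between updates of the registration and \emph{path straightening} \cite{skjj}, and is a local method. For a related metric, the two ideas are combined in \cite{ymsm} into a lower and an upper bound for the distance, but these need not agree. We are not aware of a method with a global error guarantee for \eqref{eq:intro}.
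\medskip

In this paper, we construct such a method and show that its dependence on the accuracy is optimal, up to the constant in the exponent, under a standard complexity assumption. The following results hold with and without optimisation over rotations.
\begin{itemize}
\item For closed polygons in $\R^d$ with at most $N$ edges, $d$ fixed, problem \eqref{eq:intro} can be solved up to an error $\varepsilon$ in $N^2\,2^{O(\log^3(1/\varepsilon))}$ operations (Theorem~\ref{thm:upper}). For curves of finite total curvature, the same holds for the distance with the total curvature in place of $N$ (Corollary~\ref{cor:curves}).
\item Unless the Exponential Time Hypothesis (ETH) fails, no algorithm achieves this for planar polygons in time $2^{o(N+\log^3(1/\varepsilon))}$ times a polynomial in the input length (Theorem~\ref{thm:lower}).
\end{itemize}
Thus the quadratic dependence on $N$ survives the passage to closed curves. Under ETH, however, no method for closed polygons has a cost that is polynomial in the input length and $1/\varepsilon$.

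Both bounds have the same origin. Optimal reparametrisation prevents any piece of the curve from shrinking to a point at an interior time, and this makes minimising geodesics analytic in $\tau$. Up to an error $\varepsilon$, the constraints in \eqref{eq:intro} then reduce to $O(\log^2(1/\varepsilon))$ equations with $O(\log(1/\varepsilon))$ binary digits each. Conversely, suitable polygons control this many digits independently.

Several of our tools come from elsewhere. Measures on particle trajectories were used for incompressible fluids by Brenier \cite{brenier}, and complex differential equations in Banach spaces give analytic trajectories there \cite{shnirelman}. Lemma~\ref{lem:retraction} is a version of the proximal smoothness of the space of closed curves shown in \cite{clasp}. The scheme uses geometrically graded meshes \cite{gui}, dynamic programming with rounded vector weights \cite{py}, and Blackwell's approachability argument \cite{blackwell}. Lemma~\ref{lem:assign} is an elementary relative of the lower bounds for bin packing in \cite{bdw}.

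Section~\ref{se:prelim} contains the definitions, and Section~\ref{se:closure} replaces the constraints by an exact penalty. Existence and regularity of geodesics are proved in Section~\ref{se:geodesics}. The scheme is constructed in Section~\ref{se:scheme}, and the lower bound follows in Section~\ref{se:lower}.

\section{Preliminaries}\label{se:prelim}

Let $I=[0,1]$, $d\ge2$ and $H=L^2(I;\R^d)$ with norm $\|\cdot\|$. Elements of $H$ are extended periodically. We write $t$ for the curve parameter and $\tau$ for the time along a path in $H$, and a dot denotes $\partial_\tau$. The letters $C$ and $c$ stand for positive constants that depend at most on $d$ and may change from line to line.

The SRV transform of an absolutely continuous curve $\gamma$ of positive length is $Q(\gamma)=\gamma'/\sqrt{\len(\gamma)|\gamma'|}$, with value $0$ where $\gamma'=0$. It has norm one. With
\[
 g(z):=z|z|,\qquad G(q):=\int_I g(q(t))\,dt,
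\]
the curve is closed if and only if $G(Q(\gamma))=0$. We set
\[
 \mathcal K:=\{q\in H: G(q)=0\},\qquad \mathcal C:=\{q\in\mathcal K:\|q\|=1\}.
\]
Then $\mathcal C$ is the pre-shape space of closed curves of \cite{skjj}, and $\mathcal K$ is the cone over it.

Let $\Phi$ be the set of absolutely continuous non-decreasing maps of $I$ onto $I$, and let $\mathcal R$ be either $\{\Id\}$ or $SO(d)$. Consider closed curves $c_1$, $c_2$, scaled to length one and parametrised by arc length, with unit tangents $T_1$, $T_2$. Their orbits are
\[
 \mathcal O_i:=\bigl\{R\,(T_i\circ\varphi)\sqrt{\varphi'}:\ \varphi\in\Phi+\R,\ R\in\mathcal R\bigr\}\subset\mathcal C .
\]
The constant added to $\varphi$ is the starting point. A \emph{registration} is a pair $(q_1,q_2)\in\mathcal O_1\times\mathcal O_2$. The \emph{shape distance} $\distS([c_1],[c_2])$ is the infimum of the lengths of all paths $p\in H^1(I;H)$ that run in $\mathcal C$ from $\mathcal O_1$ to $\mathcal O_2$. We can rotate a whole path and shift its parameter $t$ cyclically. Hence we always assume that the first curve is not rotated and has starting point $0$.

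It is convenient to work in the cone. For a path in $H$ or in $\R^d$, let $E$ denote its energy, the integral of its squared speed over $I$. We define
\begin{equation}\label{eq:Estar}
 E^*:=\inf\bigl\{E(p):\ p(\tau)\in\mathcal K\text{ for all }\tau,\ p(0)\in\mathcal O_1,\ p(1)\in\mathcal O_2\bigr\}.
\end{equation}
A path has length at most $\sqrt{E(p)}$. If its endpoints have norm one, then
\begin{equation}\label{eq:norm}
 \bigl|\,\|p(\tau)\|-1\bigr|\le\tfrac12\sqrt{E(p)}\qquad\text{for all }\tau.
\end{equation}

\begin{lemma}\label{lem:cone}
We have $\distS\le\pi/2$ and $E^*=2-2\cos\distS\le2$.
\end{lemma}
\begin{proof}
There is a registration for which $q_1$ and $q_2$ have disjoint supports. The quarter circle between them lies in $\mathcal C$, so $\distS\le\pi/2$.

Let $\omega$ be a unit speed path in $\mathcal C$ of length $\ell<\pi$, and let $r(\tau)e^{i\vartheta(\tau)}$ be the affine path from $1$ to $e^{i\ell}$. Then $r\,\omega(\vartheta)$ lies in $\mathcal K$ and has energy $2-2\cos\ell$.

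Conversely, an admissible path $p$ in \eqref{eq:Estar} with $E(p)<4$ avoids $0$ by \eqref{eq:norm}. Let $\vartheta(\tau)$ be the length of $p/\|p\|$ on $[0,\tau]$. The planar path $\|p\|e^{i\vartheta}$ has energy $E(p)$. Its length is less than $2$, so it does not meet the negative real axis. Thus $\vartheta(1)<\pi$ and $E(p)\ge2-2\cos\vartheta(1)$.
\end{proof}

In particular, an error $\delta$ in $E^*$ causes an error of at most $C\sqrt\delta$ in the distance, and an error $\varepsilon$ in the distance causes an error of at most $2\varepsilon$ in $E^*$.

\section{The Closure Constraint}\label{se:closure}

The derivative of $g$ is the symmetric matrix $B(z)=|z|\Id+zz^T/|z|$, with $B(0)=0$. Its eigenvalues are $|z|$ and $2|z|$, and one more differentiation shows that $B$ is $3$-Lipschitz. Consequently,
\begin{equation}\label{eq:G}
\begin{aligned}
 |G(p)-G(q)|&\le\|g(p)-g(q)\|_{L^1}\le(\|p\|+\|q\|)\,\|p-q\|,\\
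 |G(p)-G(q)-DG(q)(p-q)|&\le\tfrac32\|p-q\|^2,
\end{aligned}
\end{equation}
and the adjoint of $DG(q)$ is $\mu\mapsto B(q)\mu$.

\begin{lemma}\label{lem:retraction}
Let $U=\{p\in H:\|p\|\ge\frac14,\ |G(p)|\le\frac1{240}\}$. There is a Lipschitz map $\Pi\colon U\to\mathcal K$ that fixes $U\cap\mathcal K$ pointwise and satisfies, for every $H^1$ path $p$ in $U$,
\[
 E(\Pi\circ p)\le\int_I\bigl(1+720\,|G(p)|\bigr)\|\dot p\|^2\,d\tau .
\]
\end{lemma}
\begin{proof}
Let $p\in U$. For $\mu\in\R^d$ with $|\mu|\le\frac16$, the contraction principle gives a unique solution $q\in H$ of $q+B(q)\mu=p$, which depends continuously on $\mu$. We have $|\mu|\,\|q\|\le\|p-q\|\le\frac13\|q\|$, and thus $\|q\|\ge\frac3{16}$. Since $\langle\mu,DG(q)(p-q)\rangle=\|p-q\|^2$, we obtain from \eqref{eq:G} that
\[
 \langle\mu,G(q)\rangle\le\langle\mu,G(p)\rangle-\tfrac34\|p-q\|^2\le|\mu|\,|G(p)|-\tfrac1{40}|\mu|^2 .
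\]
By Brouwer's theorem, $G(q)=0$ for some $\mu$ with $|\mu|\le40|G(p)|$. We set $\Pi(p):=q$.

Let $\tilde p,\tilde q,\tilde\mu$ be a second such triple. As $G(q)=G(\tilde q)=0$, we have
\[
 \langle p-q,\tilde q-q\rangle=\langle\mu,DG(q)(\tilde q-q)\rangle\le\tfrac32|\mu|\,\|\tilde q-q\|^2 .
\]
Adding the symmetric inequality gives $(1-60|G(p)|-60|G(\tilde p)|)\|q-\tilde q\|\le\|p-\tilde p\|$. The claim follows, since $(1-x)^{-2}\le1+6x$ for $0\le x\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:penalty}
There is a constant $\Lambda$ with the following property. Let $q_1,q_2\in\mathcal C$ and $p\in H^1(I;H)$, and set
\[
 \tilde E:=E(p)+\Lambda\bigl(\|G(p)\|_\infty+\|p(0)-q_1\|+\|p(1)-q_2\|\bigr).
\]
If $\tilde E<2$, then $q_1$ and $q_2$ are joined in $\mathcal K$ by a path of energy at most $\tilde E$. In particular, $E^*\le\tilde E$ whenever $(q_1,q_2)$ is a registration.
\end{lemma}
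\begin{proof}
Let $\delta<2/\Lambda$ be the term in brackets. Adding an affine function of $\tau$ to $p$, we obtain a path $\tilde p$ from $q_1$ to $q_2$ with $E(\tilde p)\le E(p)+C\delta$ and $\|G(\tilde p)\|_\infty\le C\delta$. For large $\Lambda$, we have $E(\tilde p)\le2$, and $\tilde p$ lies in $U$ by \eqref{eq:norm}. Then $E(\Pi\circ\tilde p)\le E(p)+C\delta\le\tilde E$. The last claim also uses that $E^*\le2$.
\end{proof}

\section{Minimising Geodesics between Polygons}\label{se:geodesics}

From now on, $c_1$ and $c_2$ are closed polygons with $N_1,N_2\le N$ edges. We regard $p\in H^1(I;H)=L^2(I;H^1(I;\R^d))$ as a family of \emph{particles} $z=p(\cdot,t)$. Each particle describes the evolution of one line element of the curve. Both $E(p)$ and $G(p)$ are integrals over the particles of positively $2$-homogeneous functions of $z$.

\subsection{Existence}

A \emph{staircase} is a sequence of index pairs $(i_k,j_k)$, $1\le k\le N_1+N_2$, that leads from $(1,j)$ to $(N_1,j+N_2)$ for some $1\le j\le N_2$ and raises one index by one in each step. Edges of $c_2$ are numbered modulo $N_2$. A path $p$ joins the orbits if and only if there are $R\in\mathcal R$, a staircase, and consecutive, possibly degenerate, intervals $I_k$ covering $I$ such that:
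\begin{itemize}
\item[(P1)] For almost every $t\in I_k$, the vectors $p(0,t)$ and $R^{-1}p(1,t)$ are non-negative multiples of edge $i_k$ of $c_1$ and of edge $j_k$ of $c_2$, respectively.
\item[(P2)] The length of every edge of $c_1$ equals the integral of $|p(0,t)|^2$ over the intervals $I_k$ that belong to this edge. The same holds for $c_2$ and $|p(1,t)|^2$.
\end{itemize}
For one direction, cut $I$ at times where the reparametrisations pass the vertices. For the other, define them by $\varphi_1'=|p(0,\cdot)|^2$ and $\varphi_2'=|p(1,\cdot)|^2$, with the appropriate starting point on edge $j$.

\begin{theorem}\label{thm:existence}
For closed polygons, the infimum in \eqref{eq:Estar} is attained.
\end{theorem}
\begin{proof}
Take a minimising sequence $p_n$ with a fixed staircase and with $R_n\to R$. Let $X$ be the unit sphere of $C(I;\R^d)$. Let $\nu_k^n$ be the image of the measure $\|p_n(\cdot,t)\|_\infty^2\,dt$ on $I_k$ under the map $t\mapsto p_n(\cdot,t)/\|p_n(\cdot,t)\|_\infty\in X$. Since
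\begin{equation}\label{eq:sup}
 \|z\|_\infty^2\le2|z(0)|^2+2E(z),
\end{equation}
these measures have bounded mass. Moreover, $\sum_k\int E\,d\nu_k^n=E(p_n)$, and $E$ has compact sublevel sets in $X$. By Prokhorov's theorem, a subsequence converges narrowly to measures $\nu_k$ with $\sum_k\int E\,d\nu_k\le E^*$.

The functions $g(z(\tau))$, $|z(0)|^2$ and $|z(1)|^2$ are bounded and continuous on $X$, and so are the distances of $z(0)$ and $z(1)$ from fixed rays. Hence the closure constraints, (P1) and (P2) pass to the limit. Finally, divide $I$ into $N_1+N_2$ equal intervals. As $X$ is a Polish space, $\nu_k$ is the image of a multiple $a_k^2\,dt$ of the Lebesgue measure on the $k$-th interval under a Borel map $Z_k$, where $a_k\ge0$. The particles $a_kZ_k(t)$ form a minimiser.
\end{proof}

\subsection{Absence of Pinching}

The function $g$ is not smooth at the origin. We now show that particles stay away from this singularity at interior times. The proof uses the freedom to reparametrise, which allows us to split a particle into two. Let $\rho(\tau):=\min\{\tau,1-\tau\}$.

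\begin{lemma}\label{lem:pinch}
Let $p$ minimise \eqref{eq:Estar} for two closed polygons. There is $\mu\in L^\infty(I;\R^d)$ with $\|\mu\|_\infty\le C$ such that almost every particle satisfies
\begin{equation}\label{eq:particle}
 \ddot z=B(z)\mu\qquad\text{and}\qquad\rho\,|\dot z|\le C|z|\quad\text{in }(0,1).
\end{equation}
\end{lemma}
\begin{proof}
\emph{The equation.} The minimiser has constant speed $\sqrt{E^*}\le\sqrt2$. For $\xi\in H_0^1(I;H)$ and small $|s|$, the path $p+s\xi$ lies in $U$ by \eqref{eq:norm}. Lemma~\ref{lem:retraction} and \eqref{eq:G} give
\[
 E^*\le E^*+2s\int_I\langle\dot p,\dot\xi\rangle\,d\tau+1440\,|s|\int_I|DG(p)\xi|\,d\tau+O(s^2).
\]
Thus $|\int\langle\dot p,\dot\xi\rangle|\le720\,\|DG(p)\xi\|_{L^1}$. By the Hahn--Banach theorem, there is $\mu$ with $\|\mu\|_\infty\le720$ and $-\int\langle\dot p,\dot\xi\rangle=\int\langle\mu,DG(p)\xi\rangle$ for all $\xi$. This is the equation in \eqref{eq:particle}. In particular, $|\ddot z|\le C|z|$.

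\emph{Splitting.} Let $\chi\in H^1(I;[0,\frac\pi2])$ and $\xi\in H_0^1(I;\R^d)$. We claim that almost every particle satisfies
\begin{equation}\label{eq:split}
 E(z)\le E(z\cos\chi+\xi)+E(z\sin\chi)+\Lambda\|g(z\cos\chi+\xi)-g(z\cos\chi)\|_\infty .
\end{equation}
Suppose that this fails on a set $A\subset I_k$ of positive measure. Form two families of particles over $I_k$. The first equals $z\cos\chi+\xi$ on $A$ and $z$ elsewhere, and the second equals $z\sin\chi$ on $A$ and $0$ elsewhere. Compress them onto the two halves of $I_k$ and multiply them by $\sqrt2$. The resulting path satisfies (P1) and (P2). As $g(z\cos\chi)+g(z\sin\chi)=g(z)$, it has $E+\Lambda\|G\|_\infty<E^*$, which contradicts Lemma~\ref{lem:penalty}. By separability and continuity, the exceptional null set in \eqref{eq:split} can be chosen independently of $\chi$ and $\xi$.

\emph{The estimate.} Fix a particle outside the null sets and $\tau_0\in(0,1)$ with $v:=\dot z(\tau_0)\ne0$. By homogeneity, we may assume that $|v|=1$. For $\kappa\in(0,1)$, let $\Delta=\kappa\rho(\tau_0)$ and $\delta=\kappa\Delta$, and note that $\Delta^2\le\delta$. Suppose that $|z(\tau_0)|\le\delta$. From $|\ddot z|\le C|z|$ we obtain
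\[
 |z(\tau)-(\tau-\tau_0)v|\le\delta+C\Delta^3\le C\delta\qquad\text{for }|\tau-\tau_0|\le\Delta .
\]
Let $\chi$ rise linearly from $0$ to $\frac\pi2$ on $[\tau_0-\delta,\tau_0+\delta]$ and be constant on either side. Then
\[
 E(z\cos\chi)+E(z\sin\chi)-E(z)=\int_I|z|^2\dot\chi^2\,d\tau\le C\delta .
\]
Let $y=z\cos\chi$ and $\xi(\tau)=-\frac12\max\{\Delta-|\tau-\tau_0|,0\}\,v$. We have $y(\tau_0-\Delta)=-\Delta v+O(\delta)$, $y(\tau_0)=O(\delta)$ and $y(\tau_0+\Delta)=0$. Therefore
\[
 E(y+\xi)-E(y)=\tfrac12\Delta-\bigl\langle v,\,2y(\tau_0)-y(\tau_0-\Delta)-y(\tau_0+\Delta)\bigr\rangle\le-\tfrac12\Delta+C\delta .
\]
The last term in \eqref{eq:split} is at most $C\Delta^2\le C\delta$. Hence \eqref{eq:split} implies $\frac12\le C\kappa$, which is false for a small constant $\kappa$. For this $\kappa$, we conclude that $|z(\tau_0)|>\kappa^2\rho(\tau_0)|\dot z(\tau_0)|$.
\end{proof}

\subsection{Analyticity}

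\begin{theorem}\label{thm:analytic}
There is $a\in(0,\frac12)$, depending only on $d$, with the following property. Let $p$ minimise \eqref{eq:Estar} for two closed polygons, and let $\tau_0\in(0,1)$. For almost every particle, $z$ and $g(z)$ extend holomorphically to the disc $|\tau-\tau_0|<a\rho(\tau_0)$, where they are bounded by $2|z(\tau_0)|$ and $4|z(\tau_0)|^2$, respectively.
\end{theorem}
\begin{proof}
By \eqref{eq:particle}, a particle with $z(\tau_0)=0$ vanishes identically. On the other particles, consider the probability measure $d\nu=|p(\tau_0,t)|^2dt/\|p(\tau_0)\|^2$ and the functions
\[
 w(\sigma,t):=\frac{p(\tau_0+\rho(\tau_0)\sigma,t)}{|p(\tau_0,t)|},\qquad v:=\partial_\sigma w .
\]
For $|\sigma|\le\frac12$, \eqref{eq:particle} gives $c\le|w|\le C$, $|v|\le C$ and $\partial_\sigma v=B(w)\tilde\mu$, where $\tilde\mu(\sigma)$ is bounded and independent of $t$. Thus we may differentiate the constraint $\int g(w)\,d\nu=0$ twice and solve for $\tilde\mu$. This yields the autonomous system
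\[
 \partial_\sigma w=v,\qquad
 \partial_\sigma v=-B(w)\Bigl(\int B(w)^2\,d\nu\Bigr)^{-1}\int D^2g(w)[v,v]\,d\nu
\]
in $L^\infty(\nu;\R^{2d})$. At $\sigma=0$ we have $|w|=1$, $|v|\le C$ and $\int B(w)^2d\nu\ge\Id$.

Extend $g$ to complex arguments as $w\,(\sum_iw_i^2)^{1/2}$. The right hand side is then holomorphic and bounded by $C$ on a ball of radius $c\le1$ around the initial value in $L^\infty(\nu;\mathbb C^{2d})$. Picard iteration gives a holomorphic solution for $|\sigma|<a$ that stays in this ball, with $a$ depending only on $c$ and $C$. It agrees with $(w,v)$ for real $\sigma$ by uniqueness, and it satisfies $|w|\le2$ and $|g(w)|\le4$. Its power series has coefficients in $L^\infty(\nu)$ and thus defines the extension for almost every $t$.
\end{proof}

\section{A Globally Convergent Scheme}\label{se:scheme}

We fix an integer $n\ge2$ and aim at an error of order $2^{-n}$ in $E^*$.

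\subsection{Discretisation in Time}

Cut each of the intervals $[2^{-l-1},2^{-l}]$, $1\le l<n$, and their mirror images in $[\frac12,1]$ into $\lceil8/a\rceil$ equal pieces. Let $V$ be the space of continuous functions $I\to\R^d$ that are polynomials of degree at most $n$ on every piece and affine on the two remaining end intervals. Then
\[
 \dim V\le Cn^2 .
\]
As nodes we take $0$, $1$, and $n+1$ equidistant points on every piece, including its endpoints. Let $P$ be the interpolation operator onto $V$, and write $\|v\|_{1,\infty}=\|v\|_\infty+\|\dot v\|_\infty$. Lagrange's formula and Markov's inequality give
\begin{equation}\label{eq:stab}
 \|v\|_{1,\infty}\le C^n\max_{\text{nodes }\tau}|v(\tau)|\qquad\text{for }v\in V .
\end{equation}

\begin{lemma}\label{lem:interp}
Almost every particle of a minimiser satisfies
\[
 \|z-Pz\|_{1,\infty}\le C2^{-n}\|z\|_\infty,\qquad\|g(z)-Pg(z)\|_\infty\le C2^{-n}\|z\|_\infty^2 .
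\]
\end{lemma}
\begin{proof}
On a piece of length $\ell\ge c2^{-n}$, Theorem~\ref{thm:analytic} and Cauchy's estimate give $|z^{(n+1)}|\le2(n+1)!\,(7\ell)^{-n-1}\|z\|_\infty$. The interpolation error and its derivative are thus at most $Cn\,7^{-n}\ell^{-1}\|z\|_\infty\le C2^{-n}\|z\|_\infty$. The same argument applies to $g(z)$. On the end intervals we use $\|\ddot z\|_\infty\le C\|z\|_\infty$, which also shows that $g(z)$ has Lipschitz constant at most $C\|z\|_\infty^2$.
\end{proof}

\subsection{The Fully Discretised Problem}

Let $m=C_1^n$ and $K=C_2^n$ for large integers $C_1$ and $C_2$, which depend only on $d$ and are chosen in this order. The constants $C$ below do not depend on them. Set
\[
 M:=NmK,\qquad h:=1/(mM).
\]
The starting point $s$ will run through $m^{-1}\Z\cap[0,1)$, and the rotation $R$ through a $1/m$-net of $\mathcal R$ with $m^{O(1)}$ elements. Given $s$ and $R$, we use the grid $h\Z^2\cap([0,1]\times[s,s+1])$. The tangents $T_i$ are taken right-continuous.

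Let $x$ and $x+h\alpha$ be grid points with $\alpha\in\{0,\dots,m\}^2\setminus\{0\}$. A \emph{move} from $x$ to $x+h\alpha$ is a tuple $\mathbf v=(v_1,\dots,v_8)$ of particles in $V$ such that:
\begin{itemize}
\item $v_1(0)=\sqrt{h\alpha_1}\,T_1(x_1)$ and $v_1(1)=\sqrt{h\alpha_2}\,RT_2(x_2)$, while $v_2,\dots,v_8$ vanish at $0$ and $1$.
\item All other nodal values lie in $(m\sqrt M)^{-1}\Z^d$ and have length at most $2/\sqrt M$.
\end{itemize}
At most $2^{O(n^3)}$ moves start at any grid point. Let $Y=\R\times V$, with the Euclidean structure given by the nodal values. We define the \emph{weight} of a move and a terminal cost on $Y$ by
\begin{align*}
 F(\mathbf v)&:=\sum_{l=1}^8\bigl(E(v_l)+\Lambda\|g(v_l)-Pg(v_l)\|_\infty,\ Pg(v_l)\bigr)\in Y,\\
 \Psi(y_0,y_1)&:=y_0+\Lambda\|y_1\|_\infty .
\end{align*}
By \eqref{eq:stab}, we have $|F(\mathbf v)|\le C^n/M$, and $\Psi$ is $C^n$-Lipschitz. A \emph{chain} is a sequence of moves from $(0,s)$ to $(1,s+1)$, and its weight is the sum of their weights.

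\begin{lemma}\label{lem:chains}
For sufficiently large $C_1$, the following holds.
\begin{itemize}
\item[(a)] Every chain with weight $y$ defines a piecewise linear registration and a path for which, in the notation of Lemma~\ref{lem:penalty}, $E^*\le\tilde E\le\Psi(y)+C2^{-n}$.
\item[(b)] For some $s$ and $R$, there is a chain with $\Psi(y)\le E^*+C2^{-n}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) List the particles of the chain as $v_1,\dots,v_S$, and put $p(\cdot,t)=\sqrt S\,v_l$ on the $l$-th of $S$ equal subintervals of $I$. Then $E(p)=\sum E(v_l)$ and $G(p)=\sum g(v_l)$, so that $E(p)+\Lambda\|G(p)\|_\infty\le\Psi(y)$.

Let $(\varphi_1,\varphi_2)$ run linearly through each move on the interval of its first particle and rest otherwise. The resulting registration $(q_1,q_2)$ agrees with $(p(0),p(1))$, except in the at most $2N$ moves that pass over a vertex. Hence $\|p(0)-q_1\|^2+\|p(1)-q_2\|^2\le8N/M\le8/m$.

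(b) \emph{Finitely many particles.} Let $p$ be a minimiser with rotation $R^*$ and starting point $s^*\in[0,1)$. Consider the $2$-homogeneous map
\[
 z\mapsto\bigl(|z(0)|^2,\ |z(1)|^2,\ \|z\|_\infty^2,\ E(z),\ Pg(z)\bigr)\in\R^4\times V .
\]
Its integral over $I_k$ lies in the convex cone generated by its values at the particles in $I_k$ that satisfy (P1) and Lemma~\ref{lem:interp}. By Carath\'eodory's theorem, it is the sum of the values at no more than $4+\dim V$ positive multiples of such particles. Replace each of these, say $z$, by $r=\lceil M\|z\|_\infty^2\rceil$ copies of $z/\sqrt r$, and list all of them in the order of the staircase. With \eqref{eq:sup}, we obtain particles $z_l$ that satisfy the estimates of Lemma~\ref{lem:interp} and
\begin{equation}\label{eq:finite}
 \|z_l\|_\infty^2\le\frac1M,\qquad\sum_l\|z_l\|_\infty^2\le6,\qquad\sum_lE(z_l)=E^*,\qquad\sum_lPg(z_l)=0 .
\end{equation}
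Their number is at most $6M+2N(4+\dim V)\le7M$. The increments $(|z_l(0)|^2,|z_l(1)|^2)$ define a sequence of points from $(0,s^*)$ to $(1,s^*+1)$. Each increment runs along the two edges that belong to its particle.

\emph{Rounding.} Round $s^*$ down to $s\in m^{-1}\Z$, and $R^*$ to a nearest $R$ in the net. Truncate the second coordinates of the points at $s+1$, and round the points down to the grid. Connect $(0,s)$ to the first point by at most $M$ vertical grid steps of length at most $1/M$, with which we associate $z_l=0$. There are now at most $8M$ increments, all in $h\{0,\dots,m\}^2$, and their changes add up to at most $C/m$ in absolute value.

Define $v_l\in V$ as follows. Its values at $0$ and $1$ are given by the formula for the first particle of a move, and its other nodal values are those of $z_l$, rounded to the lattice. If an increment in $x_i$ is positive before and after the rounding, then its tangent $T_i$ can only have changed if the new increment passes over a vertex. This happens at most $N$ times for each curve. Since $|\sqrt b-\sqrt{b'}|^2\le|b-b'|$, it follows that
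\begin{equation}\label{eq:nodal}
 \sum_l\max_{\text{nodes }\tau}|v_l(\tau)-z_l(\tau)|^2\le\frac Cm+\frac{CN}M\le\frac Cm .
\end{equation}
At least $M$ increments are non-zero. The at most $7M$ particles with zero increment vanish at $0$ and $1$, so we can distribute them over the places $2,\dots,8$ of the moves and fill the remaining places with zeros. This gives a chain.

\emph{The error.} By \eqref{eq:stab}, \eqref{eq:finite}, \eqref{eq:nodal} and the Cauchy--Schwarz inequality, we have for large $C_1$
\[
 \sum_l\|v_l-Pz_l\|_{1,\infty}^2+\sum_l\|Pg(v_l)-Pg(z_l)\|_\infty\le\frac{C^n}{\sqrt m}\le4^{-n}.
\]
Lemma~\ref{lem:interp} now gives $\sum\|v_l-z_l\|_{1,\infty}^2\le C4^{-n}$. Therefore $\sum E(v_l)\le E^*+C2^{-n}$ and $\sum\|g(v_l)-g(z_l)\|_\infty\le C2^{-n}$. Using Lemma~\ref{lem:interp} and \eqref{eq:finite} once more, we see that $\sum\|g(v_l)-Pg(v_l)\|_\infty$ and $\|\sum Pg(v_l)\|_\infty$ are at most $C2^{-n}$.
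\end{proof}

\subsection{Dynamic Programming with Multipliers}

It remains to minimise $\Psi$ over all chains. Rounding the accumulated weight after every move would require a precision that depends on $N$, and thus $N^{O(n^2)}$ states. Instead, we round only $K$ times and use linear objectives in between.

The $k$-th \emph{strip}, $1\le k\le K$, consists of the grid points with $2(k-1)/K\le x_1+x_2-s<2k/K$. A move increases $x_1+x_2$ by at least $h$ and at most $2/M$. Hence a sequence of moves skips no strip, and at most $3mM/K$ of its moves start in any one strip. Their total weight has norm at most $A/K$, where $A=C^nm$ does not depend on $K$. We may assume that $A$ also bounds $\sqrt{\dim Y}$ and the Lipschitz constant of $\Psi$.

Let $Y_h$ be the set of points of $Y$ with coordinates in $K^{-2}\Z$ and norm at most $4A$. Rounding to this lattice, denoted by $[\,\cdot\,]$, causes an error of at most $A/K^2$.

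For every $s$ and $R$, the scheme computes sets $\mathcal Y_k$ of pairs of a grid point and a point of $Y_h$. It starts with $\mathcal Y_0=\{((0,s),0)\}$. For $k=1,\dots,K$ and all $\hat y,\mu\in Y_h$, it performs the following steps.
\begin{itemize}
\item Set $u_0(x)=0$ if $(x,\hat y)\in\mathcal Y_{k-1}$, and $u_0(x)=+\infty$ otherwise. Solve
\begin{equation}\label{eq:scheme}
 u(x)=\min\Bigl\{u_0(x),\ \min_{\alpha,\mathbf v}\ u(x-h\alpha)+\langle\mu,F(\mathbf v)\rangle\Bigr\}
\end{equation}
in one sweep over the grid. The inner minimum is taken over all moves that end at $x$ and start in the $k$-th strip. Along with $u(x)$, store the minimising move and the total weight $w(x)\in Y$ of the minimising sequence.
\item For every $x$ beyond the $k$-th strip with $u(x)<\infty$, add $(x,[\hat y+w(x)])$ to $\mathcal Y_k$.
\end{itemize}
The result $E_h$ is the least value of $\Psi(\hat y)$ over all $(x,\hat y)\in\mathcal Y_K$ and all $s$, $R$. Equation \eqref{eq:scheme} has the form of the fully discretised scheme for open curves in \cite[Section~5.4]{wg}, with a running cost that contains a multiplier for the closure constraints.

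\begin{theorem}\label{thm:upper}
Fix $d\ge2$ and $\mathcal R$. Given closed polygons in $\R^d$ with at most $N$ edges and $0<\varepsilon\le\frac12$, one can compute $\distS([c_1],[c_2])$ up to an error $\varepsilon$ in
\[
 N^2\,2^{O(\log^3(1/\varepsilon))}
\]
arithmetic operations. At the same cost, one obtains a piecewise linear registration $(q_1,q_2)$ such that $q_1$ and $q_2$ are joined in $\mathcal C$ by a path of length at most $\distS([c_1],[c_2])+\varepsilon$.
\end{theorem}
\begin{proof}
\emph{Lower estimate.} By induction, for every $(x,\hat y)\in\mathcal Y_k$ there is a sequence of moves from $(0,s)$ to $x$ whose weight is within $kA/K^2$ of $\hat y$. It can be recovered by backtracking. In particular, $|\hat y|\le2A$, and Lemma~\ref{lem:chains}(a) gives $E^*\le E_h+A^2/K+C2^{-n}$.

\emph{Upper estimate.} Consider the chain from Lemma~\ref{lem:chains}(b). Let $x^k$ be its first point beyond the $k$-th strip and $y^k$ its weight up to this point, with $x^0=(0,s)$ and $y^0=0$. We show by induction that there is $(x^k,\hat y^k)\in\mathcal Y_k$ with
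\begin{equation}\label{eq:approach}
 |\hat y^k-y^k|^2\le CkA^2/K^2 .
\end{equation}
Let $r=\hat y^{k-1}-y^{k-1}$, so that $|r|\le3A$, and let $w^*=y^k-y^{k-1}$. In the sweep with $\hat y=\hat y^{k-1}$ and $\mu=[r]$, the part of the chain from $x^{k-1}$ to $x^k$ is a competitor. Thus $w=w(x^k)$ satisfies $\langle\mu,w-w^*\rangle\le0$. Since $|w-w^*|\le2A/K$, we obtain
\[
 |r+w-w^*|^2\le|r|^2+2|r-\mu|\,|w-w^*|+|w-w^*|^2\le|r|^2+8A^2/K^2 .
\]
The rounding in $\hat y^k:=[\hat y^{k-1}+w]$ adds at most $11A^2/K^2$ to this square. This proves \eqref{eq:approach}. For $k=K$, it follows that $E_h\le E^*+C2^{-n}+CA^2/\sqrt K$.

For large $C_2$, we therefore have $|E_h-E^*|\le C2^{-n}$. We choose $n=O(\log(1/\varepsilon))$ with $2^{-n}\le c\varepsilon^2$, truncate $E_h$ to $[0,2]$ and apply Lemma~\ref{lem:cone}.

\emph{Registration.} The chain found by backtracking has $\tilde E\le E_h+C2^{-n}$. If this bound is less than $2$, then Lemma~\ref{lem:penalty} and the proof of Lemma~\ref{lem:cone} give the required path. Otherwise $E^*\ge2-C2^{-n}$, and a registration with disjoint supports will do.

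\emph{Complexity.} The grid has $N^22^{O(n)}$ points. The numbers of moves per point and of choices of $s$, $R$, $k$, $\hat y$ and $\mu$ are at most $2^{O(n^3)}$. A chain has at most $2mM$ moves, so it suffices to evaluate $F$ up to $2^{-n}/(AmM)$ and $\Psi$ up to $2^{-n}$. By \eqref{eq:stab}, $2^{O(n)}$ sample points are enough for the maximum norms.
\end{proof}

The operations include square roots and rounding, but exact arithmetic is not needed. All estimates tolerate errors $N^{-O(1)}2^{-O(n)}$ with sufficiently large implied constants. They also tolerate a wrong tangent at grid points within $h$ of a vertex, as this affects only $O(N)$ moves of a chain. For rational polygons of bit length $b$, the bit complexity is thus $b^{O(1)}2^{O(\log^3(1/\varepsilon))}$.

\begin{corollary}\label{cor:curves}
Let $c_1$, $c_2$ be closed curves in $\R^d$ with total curvature at most $\kappa$. Their shape distance can be computed up to $\varepsilon$ from $O(\kappa\varepsilon^{-4})$ points on each curve, equidistant in arc length, in $\kappa^2\,2^{O(\log^3(1/\varepsilon))}$ operations.
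\end{corollary}
\begin{proof}
The linear interpolant $\tilde c_i$ through $N$ such points satisfies $\|T_i-\tilde c_i'\|_{L^1}\le\kappa/N$. As $z\mapsto z/\sqrt{|z|}$ is H\"older continuous with exponent $\frac12$, we get $\|T_i-Q(\tilde c_i)\|\le C\sqrt{\kappa/N}$. After an arbitrarily small change of its parametrisation, $\tilde c_i$ has positive piecewise constant speed. Reparametrisations and rotations are isometries of $H$, so the orbits of $c_i$ and $\tilde c_i$ have Hausdorff distance at most $C\sqrt{\kappa/N}$. By Lemma~\ref{lem:penalty}, the same bound holds for the change in $E^*$. Now take $N=\lceil C\kappa\varepsilon^{-4}\rceil$.
\end{proof}

\section{A Matching Lower Bound}\label{se:lower}

The Exponential Time Hypothesis implies, by the sparsification lemma \cite{ipz}, that satisfiability of 3-CNF formulas with $r$ clauses cannot be decided in time $2^{o(r)}$. We will encode a formula with at most $L^3$ clauses in the first $O(L)$ binary digits of a shape distance. The starting point is the following assignment problem; the proof is given in Appendix~\ref{se:app}.

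\begin{lemma}\label{lem:assign}
From a 3-CNF formula with at most $L^3$ clauses, one can construct in polynomial time
\begin{itemize}
\item bins $j=1,\dots,J$ with $J\le CL^2$, each with a sign $\pm$ and an integer target $0\le b_j\le2^{CL}$, and
\item at most $CL^3$ items, each with an integer weight in $[1,2^{CL}]$ and with two admissible bins, one of each sign,
\end{itemize}
such that the formula is satisfiable if and only if the items can be assigned to admissible bins so that every bin $j$ receives total weight $b_j$.
\end{lemma}

\subsection{The Closure Gap of a Pair of Edges}

We identify $\R^2$ with $\mathbb C$ and set $\Gamma(z,z'):=g(z+z')-g(z)-g(z')$. Since $B$ is $3$-Lipschitz, $|\Gamma(z,z')|\le3|z||z'|$. For $q_1,q_2\in\mathcal K$, the straight line between them has the \emph{closure gap}
\begin{equation}\label{eq:gap}
 G\bigl((1-\tau)q_1+\tau q_2\bigr)=\int_I\Gamma\bigl((1-\tau)q_1,\tau q_2\bigr)\,dt .
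\end{equation}
Let $\zeta=e^{i\theta}=(60+11i)/61$, so that $\theta\approx10.4^\circ$, and let $f(r):=\Gamma(1,r\zeta)/r$ for $r>0$. For $|u|=1$ and $r,r'>0$, we have
\begin{equation}\label{eq:pair}
 \Gamma(ru,r'u\zeta)=rr'u\,f(r'/r).
\end{equation}
Bin $j$ will be represented by the ratio $\lambda_j:=(1+1/L)^j\le2^{CL}$. The next lemma shows that the resulting $J$ gap functions can be told apart at precision $2^{-CL}$.

\begin{lemma}\label{lem:indep}
For $J\le CL^2$ and all $\xi\in\mathbb C^J$,
\[
 \sup_{0<\tau<1}\tau(1-\tau)\Bigl|\sum_{j=1}^J\xi_jf\Bigl(\frac{\lambda_j\tau}{1-\tau}\Bigr)\Bigr|\ge2^{-CL}|\xi| .
\]
\end{lemma}
\begin{proof}
We have $rf(r)=(1+r\zeta)S(r)-1-r^2\zeta$, where $S(r)^2=1+2r\cos\theta+r^2$. The function $S$ extends holomorphically to the complement of the arc $\{-e^{i\phi}:|\phi|\le\theta\}$, with $S(0)=1$ and $S(r)=r+O(1)$ at infinity. Thus $f$ is holomorphic and bounded there. At $r=-e^{i\phi}$,
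\[
 S(r)^2=2e^{i\phi}(\cos\phi-\cos\theta),\qquad\frac{1+r\zeta}r=2i\,e^{i(\theta-\phi)/2}\sin\frac{\theta+\phi}2 .
\]
The jump of $f$ across the arc is therefore a constant multiple of the positive function $D(\phi)=\sin\frac{\theta+\phi}2\sqrt{\cos\phi-\cos\theta}$. By Cauchy's formula, there is a complex constant $c_0\ne0$ such that
\[
 k(s):=f(e^s)=f(\infty)+c_0\int_{-\theta}^\theta\frac{D(\phi)}{1+e^{s-i\phi}}\,d\phi .
\]
Hence $|k|\le C$ and $|k'|+|k''|\le Ce^{-|s|}$ on $\R$. The derivative of $(1+e^s)^{-1}$ has Fourier transform $-\pi\omega/\sinh\pi\omega$. Shifting the contour, we find
\[
 |\widehat{k'}(\omega)|=|c_0|\frac{\pi\omega}{\sinh\pi\omega}\int_{-\theta}^\theta D(\phi)e^{\omega\phi}\,d\phi\ge ce^{-4|\omega|}.
\]

Let $|\xi|=1$, $\Delta=\ln(1+1/L)$ and $\Theta(s)=\sum_j\xi_jk(s+j\Delta)$. The functions $e^{ij\Delta\omega}$ are orthogonal on $|\omega|\le\pi/\Delta$. Plancherel's theorem thus gives
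\[
 \|\Theta'\|_{L^2(\R)}^2\ge ce^{-8\pi/\Delta}\ge2^{-CL}.
\]
On the other hand, let $\eta$ be the supremum in the statement. With $e^s=\tau/(1-\tau)$, we get $|\Theta(s)|\le4\eta e^{|s|}$. Also $|\Theta|\le CL$, and hence $|\Theta(s)|\le C\sqrt{L\eta}\,e^{|s|/2}$. As $J\Delta\le CL$, we have $|\Theta''(s)|\le2^{CL}e^{-|s|}$. Integration by parts yields $\|\Theta'\|_{L^2(\R)}^2\le\int|\Theta||\Theta''|\le2^{CL}\sqrt\eta$, and the claim follows.
\end{proof}

\subsection{Construction of the Polygons}

The \emph{base} is the trapezoid with consecutive edges $5$, $-4+3i$, $-1$ and $-3i$. We call the first edge the bottom and the third the top. Let $Z$ be its $14$-periodic arc length parametrisation, starting with the bottom. Both polygons arise by inserting short additional edges, called \emph{teeth}, into this sequence of edges. The teeth are inserted at points of the bottom and the top, called \emph{slots}. If there are $\nu$ slots, then the $k$-th has distance $k/(\nu+1)$ from the initial corner of its side.

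Let $\sigma>0$ be a rational scale. A \emph{pair} of type $(u,\zeta',\lambda,w)$ consists of the tooth $\sigma w\lambda^{-1}u$ in $c_1$ and the tooth $\sigma w\lambda u\zeta'$ in $c_2$. Let $u_\pm=(-3\pm4i)/5$, and let $u_j=u_\pm$ according to the sign of bin $j$. Let $W$ be the sum of all item weights and all targets. We use the following slots.
\begin{itemize}
\item[(i)] For each item with weight $w$, positive bin $j$ and negative bin $j'$, a bottom slot with the pairs $(u_+,\zeta,\lambda_j,w)$ and $(u_-,\zeta,\lambda_{j'},w)$. Their teeth appear in this order in $c_1$ and in the \emph{opposite} order in $c_2$.
\item[(ii)] For each bin with $b_j>0$, a top slot with the pair $(-u_j,\zeta,\lambda_j,b_j)$.
\item[(iii)] A bottom slot with the pair $(u_+,\bar\zeta,1,W/2)$, and a top slot with the pair $(-u_+,\bar\zeta,1,W/2)$.
\item[(iv)] For each tooth so far, a slot on the opposite side that contains only its negative, in the same polygon. If the two polygons then differ in length by $2r>0$, the shorter one receives the teeth $ru_+$ and $-ru_+$ in a further bottom and top slot, respectively.
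\end{itemize}
There are $\nu\le CL^3$ slots. Both polygons are closed, have rational vertices, and have the same length $14+\ell$, where $\sigma\le\ell\le2^{CL}\sigma$. We choose $\sigma=2^{-CL}$ so small that $\ell\le c/\nu^2$ for a small constant $c$.

The arguments of $u_\pm$ are approximately $\pm126.9^\circ$. Hence every tooth forms an obtuse angle with the side that carries it. In a slot of kind (i), the tooth in $c_1$ of either pair also forms an obtuse angle with the tooth in $c_2$ of the other pair. All these angles exceed $95^\circ$.

In the rest of this section, we do not rescale the polygons to length one. This multiplies $E$ and $G$ by $14+\ell$. With a pair we associate the vectors $z=\sqrt{\sigma w/\lambda}\,u$ and $z'=\sqrt{\sigma w\lambda}\,u\zeta'$, so that its teeth are $g(z)$ and $g(z')$.

Given an assignment of the items, we call the pairs in (ii) and (iii) \emph{active}, and also the pair in each slot (i) that belongs to the chosen bin. There is a registration that traverses the base synchronously, the two teeth of each active pair synchronously, and every other tooth while the other curve rests. The active pairs have total weight $2W$. Thus this registration has
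\[
 \|q_1-q_2\|^2=E_0:=2\ell-4\sigma W\cos\theta,
\]
whatever the assignment. In its closure gap \eqref{eq:gap}, the base contributes zero because it is closed, and the two pairs in (iii) cancel. If bin $j$ receives the weight $\beta_j$, then by \eqref{eq:pair} the gap is
\begin{equation}\label{eq:idealgap}
 \sum_{\text{active}}\Gamma\bigl((1-\tau)z,\tau z'\bigr)=\sigma\tau(1-\tau)\sum_{j=1}^J(\beta_j-b_j)\,u_j\,f\Bigl(\frac{\lambda_j\tau}{1-\tau}\Bigr).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $(q_1,q_2)$ be a registration with $\delta:=\|q_1-q_2\|^2-E_0\le\ell$. Then $\delta\ge0$, and there is an assignment for which \eqref{eq:gap} and \eqref{eq:idealgap} differ by at most $2^{CL}\sqrt\delta$ for all $\tau$.
\end{lemma}
\begin{proof}
\emph{Localisation.} Let $e^{i\psi}$, $|\psi|\le\pi$, be the rotation of the second curve. Let $\bar q_i$ be $q_i$ with the values on the teeth replaced by zero. Let $x_i(t)$ be the corresponding position on the base, with $x_1(0)=0$ and $x_2(0)=s\in[-7,7]$. Then
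\[
 x_i'=|\bar q_i|^2,\qquad(Z\circ x_1)'=g(\bar q_1),\qquad e^{i\psi}(Z\circ x_2)'=g(\bar q_2).
\]
Since $E_0\le2\ell$, we have $\|\bar q_1-\bar q_2\|\le4\sqrt\ell$. Integrating and using \eqref{eq:G}, we find $x_2-x_1=s+O(\sqrt\ell)$, and then
\[
 Z(x)-e^{i\psi}Z(x+s)=\text{const}+O(\sqrt\ell)\qquad\text{for all }x .
\]
The Fourier coefficients of $Z$ thus satisfy $\hat Z_k(1-e^{i\psi+2\pi iks/14})=O(\sqrt\ell)$ for $k=1,2$.

Neither coefficient vanishes. Indeed, with $\omega=e^{-2\pi i/14}$, the number $\hat Z_k$ is a non-zero multiple of a combination of $1,\omega^{5k},\omega^{10k},\omega^{11k}$ whose coefficients, the jumps of $Z'$, are non-zero elements of $\mathbb Q(i)$. Both $-\omega$ and $\omega^2$ are primitive seventh roots of unity and have degree six over $\mathbb Q(i)$, while $0,5,10,11$ reduce to $0,5,3,4$ modulo $7$. It follows that
\[
 |\psi|+\|x_1-x_2\|_\infty\le C\sqrt\ell .
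\]
By the choice of $\ell$, this is less than $1/(\nu+1)$, and $|\psi|\le1^\circ$. At almost every $t$ where $q_1$ and $q_2$ are both non-zero, the curves are therefore either both on the base, or on the two teeth of a pair, or else $\langle q_1(t),q_2(t)\rangle\le-c|q_1(t)||q_2(t)|$. Let $\Omega$ be the set of $t$ of the last kind.

\emph{The assignment.} The parts of $q_1$ and $q_2$ on the teeth of a pair are $z\chi$ and $e^{i\psi}z'\chi'$, where $\chi,\chi'\ge0$ are scalar functions of norm one. In a slot (i), at most one pair has $\langle\chi,\chi'\rangle>0$, because the teeth come in opposite orders. We declare this pair active, or either pair if there is none. This defines an assignment.

Write $\theta'=\pm\theta$ for the argument of $\zeta'$. The active pairs of either sign have total weight $W$, so $\sum_{\text{active}}w\cos(\theta'+\psi)=2W\cos\theta\cos\psi$. Moreover, $\langle\bar q_1,\bar q_2\rangle=14-\frac12\|\bar q_1-\bar q_2\|^2$. Expanding $\delta=28+4\sigma W\cos\theta-2\langle q_1,q_2\rangle$, we obtain
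\begin{multline*}
 \delta\ge\|\bar q_1-\bar q_2\|^2+4\sigma W\cos\theta\,(1-\cos\psi)\\
 +\sigma\sum_{\text{active}}w\cos(\theta'+\psi)\,\|\chi-\chi'\|^2+c\int_\Omega|q_1||q_2|\,dt .
\end{multline*}
All terms on the right are non-negative. Thus $\delta\ge0$, and $|\psi|+\|\chi-\chi'\|\le C\sqrt{\delta/\sigma}$ for every active pair.

\emph{The gap.} We split the integral \eqref{eq:gap} in the same way. As $G(\bar q_i)=0$, the base contributes $G((1-\tau)\bar q_1+\tau\bar q_2)=O(\sqrt\delta)$. The set $\Omega$ contributes $O(\delta)$, and inactive pairs contribute nothing. For an active pair, replacing $e^{i\psi}\chi'$ by $\chi$ turns the contribution into $\Gamma((1-\tau)z,\tau z')$, and by \eqref{eq:G} it changes it by $O(\sqrt{\delta/\sigma})$. The total error is at most $C\nu\sqrt{\delta/\sigma}\le2^{CL}\sqrt\delta$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d=2$, and let $\mathcal R$ be $\{\Id\}$ or $SO(2)$. From a 3-CNF formula with at most $L^3$ clauses, one can construct in polynomial time two closed polygons with rational vertices and at most $CL^3$ edges, and a rational number $e_0$, such that
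\[
 2-2\cos\distS([c_1],[c_2])\ \begin{cases}=e_0&\text{if the formula is satisfiable,}\\ \ge e_0+2^{-CL}&\text{otherwise.}\end{cases}
\]
Consequently, unless ETH fails, no algorithm computes the shape distance of closed planar polygons with at most $N$ edges and bit length $b$ up to an error $\varepsilon$ in time $2^{o(N+\log^3(1/\varepsilon))}\,b^{O(1)}$.
\end{theorem}
\begin{proof}
Take the polygons above and $e_0=E_0/(14+\ell)$. By Lemma~\ref{lem:stable}, every registration has $\|q_1-q_2\|^2\ge E_0$, so every path between the orbits has energy at least $E_0$. If the formula is satisfiable, then \eqref{eq:idealgap} vanishes for some assignment. The corresponding straight line lies in $\mathcal K$ and has energy $E_0$.

Now let the formula be unsatisfiable, and let $p$ be a path in $\mathcal K$ between the orbits with $E(p)=E_0+\delta$ and $\delta\le\ell$. Let $p_0$ be the straight line between its endpoints $q_1$, $q_2$. Then
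\[
 E(p)=\|q_1-q_2\|^2+E(p-p_0).
\]
Hence $\|q_1-q_2\|^2\le E_0+\delta$ and $\|p(\tau)-p_0(\tau)\|\le\sqrt\delta$, which implies $\|G(p_0)\|_\infty\le C\sqrt\delta$. By Lemma~\ref{lem:stable}, the function \eqref{eq:idealgap} is bounded by $2^{CL}\sqrt\delta$ for some assignment. But some $\beta_j-b_j$ is a non-zero integer, so its supremum norm is at least $2^{-CL}\sigma$ by Lemma~\ref{lem:indep}. Thus $\delta\ge2^{-CL}$. Since also $\ell\ge2^{-CL}$, the first claim follows from Lemma~\ref{lem:cone}.

An algorithm as in the second claim, run with $\varepsilon=2^{-CL}$ for a larger $C$, would decide satisfiability in time $2^{o(L^3)}$.
\end{proof}

\section{Conclusion}

We have shown that the SRV geodesic distance between closed polygons can be approximated globally, at a cost that is quadratic in the number of edges and quasi-polynomial in the inverse accuracy. The scheme solves a family of dynamic programs of the kind used for open curves. It converges at this rate because minimising geodesics are uniformly analytic at interior times. Under ETH, the exponent $\log^3(1/\varepsilon)$ has the optimal order in the plane.

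These are worst case results. The constants in the scheme are far too large for direct use, and we have not implemented it. The polygons in the lower bound need not be simple, and their total curvature grows like $\log^3(1/\varepsilon)$. This leaves the following questions open:
\begin{itemize}
\item Does the lower bound persist for simple curves with a fixed bound on the curvature?
\item Can the multipliers in \eqref{eq:scheme} be chosen adaptively, so that few sweeps suffice for typical shapes?
\item How does the optimal exponent change within the family of elastic metrics in \cite{bauer}?
\end{itemize}

\appendix
\section{The Assignment Problem}\label{se:app}

\begin{proof}[Proof of Lemma~\ref{lem:assign}]
Following \cite{tovey}, replace the occurrences of each variable by new variables, linked by a cycle of implications. There are then $O(L^3)$ variables and clauses, and each variable occurs once with one sign and twice with the other. Put $\alpha_o=2$ for the single occurrence and $\alpha_o=1$ for the other two. The formula is satisfiable if and only if there are $y_o\in\{0,1\}$ with
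\begin{equation}\label{eq:select}
 \sum_{o\text{ in a clause}}y_o=1,\qquad\sum_{o\text{ of a variable}}\alpha_oy_o\le2
\end{equation}
for all clauses and variables. Indeed, this selects one literal in each clause, and never two contradictory ones.

Divide the variables and the clauses into $O(L^2)$ groups of at most $L$ members, numbered from $0$ within each group. The variable groups are positive bins and the clause groups are negative bins. We add a positive bin $\oplus$ and a negative bin $\ominus$. With $A=2^{6L}$, we define items and auxiliary targets $t_j$ as follows.
\begin{itemize}
\item An occurrence $o$ of the $i$-th variable of a group in the $k$-th clause of a group is an item between these two bins, with weight $w_o=\alpha_o8^i+A\,8^k$.
\item A variable group is joined to $\ominus$ by two items of weight $8^i$ for each member $i$, and by items of weights $A2^r$, $0\le r<6L$. We set $t_j=\sum_i2\cdot8^i+A(A-1)$.
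\item A clause group is joined to $\oplus$ by items of weights $2^r$, $0\le r<6L$. We set $t_j=A-1+A\sum_k8^k$.
\item The bins $\oplus$ and $\ominus$ are joined by items of weights $2^r$, $0\le r\le\log_2\sum_ow_o$. We let $t_\ominus$ and $t_\oplus$ be the sums of $t_j$ over the variable groups and over the clause groups, respectively.
\end{itemize}
We claim that \eqref{eq:select} is solvable if and only if some set $X$ of items has weight $t_j$ at every bin $j$. Note that at each group, the sums of $\alpha_o8^i$ and of $8^k$ over its at most $3L$ occurrences are less than $A$.

Given $X$, let $y$ be its indicator on the occurrences. At a variable group, reduce modulo $A$. The coefficients of the powers $8^i$ are at most $6$, so each of them equals $2$. This gives the inequalities in \eqref{eq:select}. At a clause group, the terms $\alpha_o8^i$ and $2^r$ add up to a number in $[0,2A-2]$ that is congruent to $-1$ modulo $A$, and hence to $A-1$. The coefficients of $A\,8^k$ are at most $3$, so each of them equals $1$. This gives the equations in \eqref{eq:select}.

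Conversely, given $y$, we can reach $t_j$ at every group by adding items that join it to $\ominus$ or $\oplus$. Each of these two bins then lacks the weight $\sum_ow_oy_o$, which we supply by items between them.

Finally, assign the items of $X$ to their positive bins and all others to their negative bins. This proves the lemma with $b_j=t_j$ for positive bins, and with $b_j$ equal to the total weight of all items at $j$ minus $t_j$ for negative bins. These numbers are non-negative by construction.
\end{proof}

\end{document}
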